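\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand\fro[1]{\| #1 \|_{\rm F}}
\newcommand\op[1]{\| #1 \|}
\newcommand\lin[1]{\| #1 \|_{\diamond}}
\def\calA{{\mathcal A}}\def\calB{{\mathcal B}}\def\calE{{\mathcal E}}
\def\calH{{\mathcal H}}\def\calN{{\mathcal N}}\def\calP{{\mathcal P}}
\def\calR{{\mathcal R}}\def\calS{{\mathcal S}}\def\calT{{\mathcal T}}
\def\calW{{\mathcal W}}\def\calX{{\mathcal X}}\def\calY{{\mathcal Y}}
\def\CC{{\mathbb C}}\def\EE{{\mathbb E}}\def\PP{{\mathbb P}}
\def\RR{{\mathbb R}}\def\TT{{\mathbb T}}
\def\A{{\boldsymbol A}}\def\B{{\boldsymbol B}}\def\F{{\boldsymbol F}}
\def\G{{\boldsymbol G}}\def\bH{{\boldsymbol H}}\def\bN{{\boldsymbol N}}
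\def\bP{{\boldsymbol P}}\def\Q{{\boldsymbol Q}}\def\bR{{\boldsymbol R}}
\def\bS{{\boldsymbol S}}\def\T{{\boldsymbol T}}\def\U{{\boldsymbol U}}
\def\V{{\boldsymbol V}}\def\W{{\boldsymbol W}}\def\X{{\boldsymbol X}}
\def\Z{{\boldsymbol Z}}
\def\tr{{\rm tr}}
\def\name{\textsf{FLoST}}

\title{Row and Column Coverage Governs Fourier Low-rank and Sparse\\ Tensor Completion under Stationary, Short-Memory Missingness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatiotemporal data are lost in blocks, between tracks and over permanent gaps, whereas the completion theory for the Fourier low-rank and sparse tensor (\name) model of Li, Shang and Chen assumes independently sampled entries. We characterize the missingness that permits stable completion of incoherent \name\ tensors. The mask may be any stationary process whose temporal memory is short compared with the time scale of the signal. Its spatial dependence is unrestricted, and some locations may never be observed. For the low-rank part, what matters is how often the mask hits each large subset of a single row or column. For the sparse part, it is how often the mask hits each location that may carry high frequencies. These probabilities determine the required length of the record, up to logarithmic factors, a polynomial in the rank and incoherence, and a constant in the meaning of ``large''. Above the threshold, a polynomial-time estimator with access to sample masks reaches the noise level with no condition on the singular values. Below it, every estimator is unstable. The main tool is a subspace-halving procedure that combines two estimates of a matrix, each of which has small variance on one side only.
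\end{abstract}

\section{Introduction}

Li, Shang and Chen \cite{LSC} introduced the \name\ model for videos such as maps of ionospheric total electron content (TEC). After a Fourier transform in time, the first $K$ slices of an $M\times N\times T$ tensor have low rank and the others are sparse. They analyzed a closed-form estimator under i.i.d.\ Bernoulli sampling, and left open the case in which outages and coverage gaps remove whole spatial or temporal blocks. That is the case met in practice. Li and Ng \cite{LN}, for example, describe a day of raw TEC data in which about $16\%$ of the entries are observed, mostly over land.

Completion from independent entries is well understood, both for matrices \cite{CT,CBSW,Hariri,CLY} and for tensors with low-rank Fourier slices \cite{ZA,SNZ}. Beyond independence, recovery guarantees are usually tied to one geometry: expander graphs \cite{BJ}, gaps that are sparse in every row and column \cite{CJSC}, or samples concentrated on a few rows and columns \cite{CHLN,SYCH}. General criteria are known for other questions. Algebraic conditions decide the identifiability of generic matrices \cite{KTT,PBN}, without giving a stable and efficient recovery method. Chatterjee \cite{Chat} characterizes the deterministic patterns that allow asymptotic recovery of all bounded low-rank matrices at once, and such patterns are necessarily dense. We know of no necessary and sufficient condition for stable completion that covers sparse random masks with arbitrary spatial dependence.

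One obstruction is evident. If a sizeable part of one row goes unobserved for much longer than $T/K$ frames, an incoherent low-frequency signal can hide there. The same holds for columns. One might expect further obstructions of a global nature, such as poor expansion of the pattern or correlation between the gaps in different rows.

We show that there are essentially none, provided the mask is stationary and forgets its past within $L$ frames, where $L$ is small compared with the time scale of the signal. Let $q$ be the smallest probability that a window of $L$ frames hits a given large subset of one row or column. Suppose each tube carries at most $k$ high frequencies, and let $q_0$ be the smallest probability that a window hits a tube that may carry any. For bounded rank and incoherence, the record length needed for stable completion is
\[
T\ \approx\ L\Big(\frac Kq+\frac k{q_0}\Big),
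\]
up to logarithmic factors and a constant factor in the size of the subsets. The upper bound is attained in polynomial time, given sample masks to learn from. The lower bound holds for each individual mask process. Nuclear-norm penalized least squares does not attain this threshold: we give an example where it needs a number of frames linear in $N$, although polylogarithmically many suffice.

The difficulty is that coverage says nothing about the joint behavior of different rows. It yields one reweighted estimate of the residual that is accurate when multiplied by a fixed vector on the right, and another that is accurate on the left. Neither need be accurate in spectral norm, which is what the analysis of singular value thresholding requires. We let the two estimates take turns discarding half of the remaining left and right directions, and prove that this loses almost none of a low-rank signal. Recursive halving of a subspace was used by Lai, Rao and Vempala \cite{LRV} for robust mean estimation. Reducing the Frobenius error in rounds with fresh samples is familiar in matrix completion, notably from Kelner et al.\ \cite{KLLST}.

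\section{Methodology}

\subsection{Notations}
Times and frequencies take values in $\{0,\dots,T-1\}$, and frequencies are read modulo $T$. The Fourier slices of $\calA\in\CC^{M\times N\times T}$ are $\A_l=T^{-1/2}\sum_te^{-2\pi\mathrm{i}lt/T}\calA_{::t}$. The transform preserves the norm of every tube $\calA_{ij:}$, horizontal slice $\calA_{i::}$ and lateral slice $\calA_{:j:}$. The low frequencies are $\Lambda=\{l:|l|<K\}$, where $2K-1\le T$. A bold letter without a frequency index denotes the block-diagonal matrix $\A={\rm diag}(\A_l)_{l\in\Lambda}$. We identify it with the tensor that has these slices and no other frequencies.

For $E\subset[M]\times[N]$, the operator $\calP_E$ keeps the tubes in $E$ and sets the others to zero. We write $\op{\cdot}$ for the spectral or Euclidean norm, and put $D=M\vee N\vee T\ge3$. The letters $c_0,C,C_1,\dots$ denote absolute constants. A \emph{median} of $m$ points in a normed space is one of these points for which the smallest ball centered at it and containing more than $m/2$ of them has least radius.

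\subsection{\name\ with Structured Missingness}
Fix ranks $1\le r_l=r_{-l}\le M\wedge N$ for $l\in\Lambda$, and put $r=\max_lr_l$ and $R=\sum_{l\in\Lambda}r_l\le2Kr$. Fix also $\mu\ge1$, an integer $k\ge0$ and a set $\Gamma\subset[M]\times[N]$, which is empty exactly when $k=0$.

\begin{definition}
The class $\TT$ consists of the real tensors $\calT_0$ whose Fourier slices $\T_l$ satisfy the following.
\begin{enumerate}
\item For $l\in\Lambda$, the rank of $\T_l$ is at most $r_l$. The orthogonal projectors $\bP^0_l$ and $\Q^0_l$ onto its left and right singular spaces have diagonal entries at most $\mu r/M$ and $\mu r/N$, respectively.
\item Outside $\Lambda$, each tube in $\Gamma$ has at most $k$ nonzero Fourier coefficients, and the other tubes have none.
\end{enumerate}
\end{definition}

This is the model of \cite{LSC} with the standard incoherence condition added and with sparsity counted per tube. We write $\gamma$ for a bound on the absolute entries of $\calT_0$. We write $\bar s$ for the least number such that each horizontal slice has at most $\bar s/M$ nonzero high-frequency coefficients and each lateral slice has at most $\bar s/N$. Then $\bar s\le kMN$, and $\bar s$ is the total number of these coefficients when they are evenly spread.

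For a fixed $\calT_0\in\TT$ we observe $\calY_{ijt}=[\calT_0]_{ijt}+\calE_{ijt}$ wherever $\omega_{ijt}=1$. The noise entries are independent and centered, have variance at most $\sigma^2$, and are independent of the mask. The frames $\omega_t\in\{0,1\}^{M\times N}$ are part of a stationary process indexed by $t\in\mathbb Z$.

\begin{definition}
The mask has \emph{memory} $L\ge1$ if the joint law of $(\omega_t)_{t\le0}$ and $(\omega_t)_{t\ge L}$ is within $D^{-12}$ of the product of their laws in total variation. A \emph{window} is a set of $L$ consecutive frames. For $S\subset[M]\times[N]$, let $\mathsf h(S)$ be the probability that some location in $S$ is observed during a given window. The \emph{coverage} $q(\alpha)$ is the minimum of $\mathsf h(S)$ over all sets $S$ that consist of at least $\alpha N$ locations in one row, or of at least $\alpha M$ locations in one column. We also put $q_0=\min_{(i,j)\in\Gamma}\mathsf h(\{(i,j)\})$, with $q_0=1$ if $k=0$.
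\end{definition}

\begin{remark}[Connections with other sampling models]
I.i.d.\ frames have memory $1$ whatever their spatial law, and Bernoulli sampling is one such law. Outages that arrive as a Poisson process, have arbitrary shapes and last at most $L$ frames give memory $L$. A Markov chain of masks has memory of order $\log D$ times its mixing time. Permanent gaps can be added to any of these.
\end{remark}

\subsection{Row and Column Weights for Tensor Completion}
The estimator of \cite{LSC} gives each observed entry the inverse-probability weight $1/p$. We use separate weights for rows, columns and tubes, and let them depend on the pattern seen in a window. Let $\epsilon>0$ be a small absolute constant, fixed in the proof, and put
\[
\ell=\lceil\log_2D\rceil,\qquad \eta=\epsilon/\sqrt\ell,\qquad c_0=\epsilon^2,\qquad \alpha_0=c_0/(\mu r).
\]

\begin{definition}\label{def:w}
A \emph{weight system} consists of nonnegative arrays $u,v,z$, indexed by $(i,j)$ and $0\le h<L$, which are functions of the mask in a window and vanish at unobserved entries. It has parameters $\kappa,\kappa_0\ge1$ and $\rho,\rho_0>0$ if the following hold.
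\begin{enumerate}
\item There are known sets $E_u$, with at most $\alpha_0N$ locations in each row, and $E_v$, with at most $\alpha_0M$ in each column. Put $E_z=\Gamma^c$. Each $w\in\{u,v,z\}$ vanishes on $E_w$, and $\EE\sum_hw_{ijh}\in[1-\eta,1]$ for $(i,j)\notin E_w$.
\item For all $i,j,h$,
\begin{gather*}
\EE\Big[u_{ijh}\sum_{j',h'}u_{ij'h'}\Big]\le\kappa N\,\EE u_{ijh},\qquad
\EE\Big[v_{ijh}\sum_{i',h'}v_{i'jh'}\Big]\le\kappa M\,\EE v_{ijh},\\
\EE\Big[z_{ijh}\sum_{h'}z_{ijh'}\Big]\le\kappa_0\,\EE z_{ijh}.
\end{gather*}
\item For all $i,j$, we have $\sum_h\EE u_{ijh}^2\le\rho/M$, $\sum_h\EE v_{ijh}^2\le\rho/N$ and $\sum_h\EE z_{ijh}^2\le\rho_0$.
\end{enumerate}
\end{definition}

Coverage alone produces such a system. Put $q=q(\alpha_0)$. In Lemma \ref{lem:weights}, a greedy rule that selects at most one observed entry from each row, column or tube gives
\begin{equation}\label{eq:generic}
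\kappa=3/q,\qquad \rho=3MN/q,\qquad \kappa_0=\rho_0=3/q_0 .
\end{equation}
The rule is learned from $n_0=O\big(((M\vee N)/q+1/q_0)\log^2D\big)$ \emph{training masks}, that is, independent copies of the mask in a window. These carry no data values. They can be simulated when the sampling law is known, as it is in \cite{LSC}, or taken from the record itself when it is long enough.

\subsection{The Estimator and Its Computation}
Let $J\ge1$ be the number of epochs, and put
\[
m=500\ell,\quad B=Jm(3\ell+1),\quad n_1=\Big\lfloor\frac{\eta^2T}{48LB}\Big\rfloor,\quad \zeta^2=\frac{T\sigma^2}{n_1},\quad \lambda=10\zeta\sqrt{\rho_0}.
\]
Draw $2Bn_1$ independent uniform times $t_1,t_2,\dots$. Accept the window starting at $t_a$ if $t_a\le T-L$ and $|t_a-t_{a'}|\ge2L$ for all $a'<a$. The first $Bn_1$ draws are reserved for training. The others are cut into $B$ \emph{batches} of $n_1$ draws, which are used in order.

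Given a current estimate $\calX$ and $w\in\{u,v,z\}$, a batch yields the residual estimate
\begin{equation}\label{eq:R}
[\calR^w]_{ijt}=\frac T{n_1}\sum_{a\text{ accepted}}\ \sum_{h=0}^{L-1}w^{(a)}_{ijh}\,1\{t=t_a+h\}\,(\calY-\calX)_{ijt},
\end{equation}
where $a$ runs over the batch and $w^{(a)}$ is $w$ evaluated on window $a$. Besides $\calX$, the algorithm keeps block-diagonal projectors $\bP$ and $\Q$. An epoch has three steps.

\paragraph{Refitting.} Take $m$ new batches. Define $\hat\A$ by taking, for each $i$, a median of the $m$ horizontal slices $(\bR^u\Q)_{i::}$. Define $\hat\B$ in the same way from the lateral slices $(\bP\bR^v)_{:j:}$. Replace $\X$ by $\X+\hat\A+\hat\B(I-\Q)$. At the same time, for each $(i,j)\in\Gamma$ and $l\notin\Lambda$, add a median of the $m$ numbers $[\bR^z_l]_{ij}$ to $[\X_l]_{ij}$ and soft-threshold its modulus by $\lambda$. Then keep the $k$ largest high-frequency coefficients in each tube.

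\paragraph{Halving.} Put $E=E_u\cup E_v$. A \emph{row estimate} is $\calP_{E^c}\bR^u$ and a \emph{column estimate} is $\calP_{E^c}\bR^v$, each computed from a new batch. Start with $\U_0=I$ and $\V_0=I$, and put $d_a=2^{\ell+1-a}R$. For $a=1,\dots,\ell$, take a row estimate $\A^{(a)}$ and then a column estimate $\B^{(a)}$, and set
\begin{equation}\label{eq:halve}
\begin{aligned}
\U_a&=\text{projector onto the top $d_a$ left singular vectors of }\U_{a-1}\A^{(a)}\V_{a-1},\\
\V_a&=\text{projector onto the top $d_a$ right singular vectors of }\U_{a}\B^{(a)}\V_{a-1}.
\end{aligned}
\end{equation}
Singular vectors are chosen within the blocks, and those with singular value zero are omitted. With one more row estimate, return $\U_\ell\A^{(\ell+1)}\V_\ell$.

\paragraph{Restoring incoherence.} For each $l\in\Lambda$, solve the semidefinite program
\begin{equation}\label{eq:sdp}
\min_{\Pi}\ \tr\big(\X_l(I-\Pi)\X_l^*\big)\quad\text{subject to}\quad 0\preceq\Pi\preceq I,\quad\tr\,\Pi\le r_l,\quad\max_j\Pi_{jj}\le\mu r/N .
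\end{equation}
This is the Fantope relaxation \cite{VCLR} with a diagonal constraint. Let $\Q_l$ project onto the eigenvectors of the solution with eigenvalue at least $1/2$. Define $\bP_l$ likewise from $\X_l^*$, with $M$ in place of $N$. Replace $\X$ by $\bP\X\Q$.

\begin{algorithm}[H]
\caption{Completion under structured missingness}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} the observations, a weight system, $J$, $L$, $\sigma$ and the parameters of $\TT$
\State $\calX\gets0$, $\bP\gets0$, $\Q\gets0$
\For{$J$ epochs}
\State Refit $\ell$ times
\State Run the halving procedure $m$ times, and add a Frobenius-norm median of the outputs to $\X$
\State Restore incoherence
\EndFor
\State \textbf{Output:} $\hat\calT$, the real part of $\calX$
\end{algorithmic}
\end{algorithm}

The algorithm uses polynomially many Fourier transforms, singular value decompositions and programs \eqref{eq:sdp}. Solving the latter to additive accuracy $\epsilon^24^{-J}\fro{\X_l}^2$ is enough.

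\section{Theoretical Guarantee}
Throughout this section the mask is stationary with memory $L$. The proofs are in Appendix \ref{app:proofs}. We first show that coverage is sufficient.

\begin{theorem}\label{thm:main}
Let $q=q(c_0/(\mu r))$, and assume that
\begin{equation}\label{eq:cond}
T\ge C_1JL\Big(\frac{\mu rR}{q}+\frac k{q_0}\Big)\log^5D .
\end{equation}
Given $q$, $q_0$ and $n_0$ training masks, run Algorithm \ref{alg} with the weights of Lemma \ref{lem:weights}. Then for each $\calT_0\in\TT$, with probability at least $1-D^{-10}$,
\[
\frac{\fro{\hat\calT-\calT_0}^2}{MNT}\le4^{-J}\gamma^2+C_2\,\frac{JL\log^4D}{T}\Big(\frac Rq+\frac k{q_0}\Big)\sigma^2 .
\]
If also $T\ge C_1L(M\vee N)q^{-1}\log^3D$, the same holds with the training masks taken from the reserved draws, so that the law of the mask need not be known.
\end{theorem}

Lower bounds on $q$ and $q_0$ can be used in their place. Nothing is assumed about the condition number or the signal-to-noise ratio. The amplitude $\gamma$ enters only through a term that decays geometrically in $J$. We next show that both terms of \eqref{eq:cond} are needed, for every mask process.

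\begin{theorem}\label{thm:lower}
Let the noise be $N(0,\sigma^2)$ with $0<\sigma\le\gamma$, and put $q_+=q(1/(\mu r))$. Assume one of the following:
\begin{align*}
\text{\rm(a)}\quad& q_+\le\tfrac12\quad\text{and}\quad T\le\frac{LK}{20\,q_+\log(4D\gamma/\sigma)};\\
\text{\rm(b)}\quad& q_0\le\tfrac12,\quad 2\le k\le T-2K\quad\text{and}\quad T\le\frac{Lk}{20\,q_0\log(4D\gamma/\sigma)}.
\end{align*}
Then for every estimator, even one that knows the law of the mask, there is $\calT_0\in\TT$ with entries bounded by $\gamma$ such that $\max_{i,j,t}|[\hat\calT-\calT_0]_{ijt}|\ge\gamma$ with probability at least $1/8$.
\end{theorem}

Thus in case (a), noise that is exponentially small in $LK/(q_+T)$ already causes an error as large as the signal at some entry. To compare the two theorems, take Gaussian noise with $\sigma=\gamma D^{-2}$. Say that \emph{stable completion} is possible if some estimator satisfies $\fro{\hat\calT-\calT_0}^2\le2\sigma^2MNT$ with probability at least $0.9$, for each $\calT_0\in\TT$ with entries bounded by $\gamma$.

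\begin{corollary}\label{cor:iff}
Assume $L\le T/(2K+2k)$ and $k\ne1$, and put $T_*(\alpha)=L\big(K/q(\alpha)+k/q_0\big)$. Stable completion is
\[
\text{possible if }\ T\ge C\mu r^2\,T_*\Big(\frac{c_0}{\mu r}\Big)\log^6D,\qquad
\text{and impossible if }\ T<\frac1{200\log D}\,T_*\Big(\frac1{\mu r}\Big).
\]
\end{corollary}

The function $T_*$ depends only on the laws of the individual rows and columns of the mask. How these are coupled is therefore irrelevant, up to the stated factors.

The weights in Theorem \ref{thm:main} are designed for coverage and may make poor use of dense frames. The theorem follows from a result for general weights, which also gives the optimal dependence on the noise.

\begin{theorem}\label{thm:general}
Given any weight system, assume that $T\ge C_1JL(\kappa\mu rR+\kappa_0k)\log^5D$. Then for each $\calT_0\in\TT$, with probability at least $1-D^{-10}$, Algorithm \ref{alg} satisfies
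\[
\fro{\hat\calT-\calT_0}^2\le4^{-J}\fro{\calT_0}^2+C_2JL(\rho R+\rho_0\bar s)\sigma^2\log^4D .
\]
\end{theorem}

\begin{corollary}\label{cor:rate}
Let every entry be observed with the same known probability $p$, and put $n=pMNT$. Suppose that, given that any one entry of a window is observed, the expected observed fractions of its row and of its column over that window are at most $\kappa p$, where $\kappa\ge1$. If $T\ge C_1JL(\kappa\mu rR+k/p)\log^5D$, then with the weights $\omega/(pL)$ and with probability at least $1-D^{-10}$,
\[
\frac{\fro{\hat\calT-\calT_0}^2}{MNT}\le4^{-J}\gamma^2+C_2J\log^4D\cdot\frac{(M\vee N)R+\bar s}{n}\,\sigma^2 .
\]
If $\mu\ge3$ and the noise is $N(0,\sigma^2)$, then for every estimator and some $\calT_0\in\TT$ the left side is at least $(M\vee N)R\sigma^2/(32n)$ with probability at least $1/7$.
\end{corollary}

The hypothesis on the mask always holds with $\kappa=1/p$. The rate is that of \cite[Corollary 1]{LSC}, with $\sigma$ in place of $\sigma\vee\gamma$ and $\bar s$ in place of the total sparsity. It is optimal up to the factor $J\log^4D$ when $\bar s\lesssim(M\vee N)R$ and the first term is negligible. Once the record is long enough, dependence in the mask therefore costs at most logarithmic factors in accuracy. In exchange we assume incoherence, per-tube sparsity and $T\gg K$, none of which is needed in \cite{LSC}.

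\section{Examples}
We illustrate the theory by three calculations, and report no numerical experiments. Take $M=N$, $k=0$ and $\mu r$ bounded, and ignore logarithmic factors.

\paragraph{Space-time blocks.} Tile the map by $b\times b$ squares. Independently for each square and frame, an observation period of $L$ frames starts with probability $p/L$, where $p\le b/N$. The observed fraction is of order $p$, and
\[
q(\alpha)=1-(1-p/L)^{(2L-1)\lceil\alpha N/b\rceil}\asymp pN/b
\]
for constant $\alpha$. When $L\le T/(2K)$, Corollary \ref{cor:iff} shows that about $bL\cdot NK$ observations are necessary and sufficient. The price of the blocks is thus $bL$, which is much smaller than their volume $b^2L$.

\paragraph{Moving patterns and permanent gaps.} Fix any pattern that meets at least a fraction $f$ of the rows and of the columns. In each frame, translate it cyclically by an independent uniform vector. A given row receives a nonempty row of the pattern with probability at least $f$, and a designated point of it then lands uniformly. Hence $q(\alpha)\ge f\alpha$, and $T\approx K/f$ frames suffice. For a single diagonal track, each location is observed only about $K/N$ times on average, and Corollary \ref{cor:rate} applies with $\kappa=1$. If a fixed set containing at most a fraction $\alpha/2$ of each row and column is never observed, we still have $q(\alpha)\ge f\alpha/2$.

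\paragraph{Failure of the nuclear norm.} Let each frame reveal one independent uniform row and one independent uniform column. Then $q(\alpha)\ge\alpha$, so polylogarithmically many frames suffice when $K=1$. Take $\calT_0\equiv1$ and no noise. Minimize the squared loss on the observed entries plus the penalties of \cite{LSC}, with a positive weight on the nuclear norm at frequency zero. Compare with the tensor that is constant in time and equals the indicator of the locations ever observed. It has zero loss, and its only nonzero Fourier slice has nuclear norm at most $2T\sqrt N$. The zero-frequency slice of any minimizer obeys the same bound, while the true slice has Frobenius norm $N\sqrt T$. The relative error is therefore at least $1-2\sqrt{T/N}$, for every such tuning.

\section{Conclusion and Discussion}
For stationary masks with short memory, the obstacles to stable completion of an incoherent \name\ tensor are, up to the factors in Corollary \ref{cor:iff}, long gaps in part of one row, in part of one column, or in one tube that may carry high frequencies. When these are absent, a single polynomial-time method succeeds, whatever the spatial shape of the missingness. The argument relies on the feature that distinguishes \name\ from the tubal-rank model. Since $K\ll T$, many independent masks are seen before the signal changes appreciably.

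Several limitations remain. The two sides of Corollary \ref{cor:iff} differ by $\mu r^2$, by logarithms and by the constant $c_0$, so the sharp threshold at large rank is open. Without noise, the record length grows with the logarithm of the target accuracy, and we do not prove exact recovery. The memory assumption excludes masks that move periodically, such as the daily rotation of a receiver network. We also do not know whether training masks can be avoided when $T$ is much smaller than $L(M\vee N)/q$. Finally, our constants are chosen for the proof and are too large for practical use.

\begin{thebibliography}{99}\small
\bibitem{BJ} S. Bhojanapalli and P. Jain. Universal matrix completion. \emph{ICML}, 2014.
\bibitem{CHLN} H. Cai, L. Huang, P. Li and D. Needell. Matrix completion with cross-concentrated sampling: bridging uniform sampling and CUR sampling. arXiv:2208.09723.
\bibitem{CLY} J.-F. Cai, X. Lu and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.
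\bibitem{CT} E. Cand\`es and T. Tao. The power of convex relaxation: near-optimal matrix completion. \emph{IEEE Trans. Inform. Theory} 56, 2010.
\bibitem{Chat} S. Chatterjee. A deterministic theory of low rank matrix completion. arXiv:1910.01079.
\bibitem{CBSW} Y. Chen, S. Bhojanapalli, S. Sanghavi and R. Ward. Completing any low-rank matrix, provably. arXiv:1306.2979.
\bibitem{CJSC} Y. Chen, A. Jalali, S. Sanghavi and C. Caramanis. Low-rank matrix recovery from errors and erasures. \emph{IEEE Trans. Inform. Theory} 59, 2013.
\bibitem{FR} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{Hariri} E. Hariri. Optimal matrix completion. arXiv:2611.40571.
\bibitem{HS} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.} 17, 2016.
\bibitem{IK} P. Indyk and M. Kapralov. Sample-optimal Fourier sampling in any constant dimension. \emph{FOCS}, 2014.
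\bibitem{KLLST} J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Matrix completion in almost-verification time. \emph{FOCS}, 2023.
\bibitem{KTT} F. Kir\'aly, L. Theran and R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. \emph{J. Mach. Learn. Res.} 16, 2015.
\bibitem{LRV} K. Lai, A. Rao and S. Vempala. Agnostic estimation of mean and covariance. \emph{FOCS}, 2016.
\bibitem{LN} J. Li and M. K. Ng. Tensor completion using subspace information. arXiv:2609.24501.
\bibitem{LSC} J. Li, J. Shang and Y. Chen. Fourier low-rank and sparse tensor for efficient tensor completion. arXiv:2505.11261.
\bibitem{PBN} D. Pimentel-Alarc\'on, N. Boston and R. Nowak. A characterization of deterministic sampling patterns for low-rank matrix completion. \emph{IEEE J. Sel. Topics Signal Process.} 10, 2016.
\bibitem{RV} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61, 2008.
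\bibitem{SNZ} G.-J. Song, M. K. Ng and X. Zhang. Tensor completion by multi-rank via unitary transformation. arXiv:2012.08784.
\bibitem{SYCH} B. Su, J. You, H. Cai and L. Huang. Guaranteed sampling flexibility for low-tubal-rank tensor completion. arXiv:2406.11092.
\bibitem{VCLR} V. Vu, J. Cho, J. Lei and K. Rohe. Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. \emph{NeurIPS}, 2013.
\bibitem{Yu} B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22, 1994.
\bibitem{ZA} Z. Zhang and S. Aeron. Exact tensor completion using t-SVD. \emph{IEEE Trans. Signal Process.} 65, 2017.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:general}}
\begin{proof}
We prove Theorem \ref{thm:general} first. In this proof $C$ does not depend on $\epsilon$, while $C_1$ and $C_2$ are chosen after $\epsilon$. Put $\Delta_*^2=\eta^{-2}\zeta^2(\rho R+\rho_0\bar s)$. For large $C_1$, the assumption on $T$ gives the hypothesis of Lemma \ref{lem:batch}, together with
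\begin{equation}\label{eq:n1}
n_1\ge\eta^{-2}(\kappa\mu rR+\kappa_0k),\qquad \Delta_*^2\le C\epsilon^{-4}JL\ell^4(\rho R+\rho_0\bar s)\sigma^2 .
\end{equation}

\emph{Independent windows.} The draws are independent of the data, and accepted windows are at distance at least $L$ from each other. Condition on the draws and split off the windows one at a time in chronological order, as in the blocking argument of \cite{Yu}. The joint law of their masks is then seen to be within $TD^{-12}\le D^{-11}$ of that of i.i.d.\ copies. The algorithm reads only these windows, so at this cost in probability we may assume that their masks are i.i.d.

\emph{The good event.} Each median in the algorithm is taken over $m$ successive trials, a trial being a batch or a run of the halving procedure. Below we attach a nonnegative variable $\xi$ to each trial of each median. Call the trial \emph{good} if $\xi$ is at most ten times its conditional mean given everything before the trial. There are at most $4D^4$ medians. By Lemma \ref{lem:median}, with probability at least $1-4D^{-16}$, each of them has at least $3m/4$ good trials. We work on this event and on the event of Lemma \ref{lem:batch}.

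Suppose that an epoch starts with $\fro{\calT_0-\calX}\le\Delta$ for some $\Delta\ge\Delta_*$, and with
\begin{equation}\label{eq:inv}
\X=\bP\X\Q,\qquad \tr\,\bP_l\vee\tr\,\Q_l\le2r_l,\qquad [\bP_l]_{ii}\le2\mu r/M,\qquad[\Q_l]_{jj}\le2\mu r/N .
\end{equation}
We show that it ends with \eqref{eq:inv} and with error at most $\Delta/2$. Since \eqref{eq:inv} holds initially, the final error is then at most $2^{-J}\fro{\calT_0}\vee\Delta_*$, as required. We write $\calH=\calT_0-\calX$ for the current residual, and use the norm
\[
\lin{\calA}=\max_i\sqrt{\tfrac M{\mu r}}\,\fro{\calA_{i::}}\ \vee\ \max_j\sqrt{\tfrac N{\mu r}}\,\fro{\calA_{:j:}} .
\]

\emph{Step 1: the part of the signal outside $\bP$ and $\Q$ is spread out.} Let $\G=(I-\bP)\T(I-\Q)$, which has rank at most $R$. Put $\Z=(I-\bP)\T$. At the start of the epoch $\Z=(I-\bP)\bH$, so $\fro\G\le\fro\Z\le\Delta$. Moreover $\G=\Z\,\Q^0(I-\Q)$, and
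\[
\op{\Q_l^0(I-\Q_l)e_j}\le\op{\Q^0_le_j}+\op{\Q_le_j}\le3\sqrt{\mu r/N}.
\]
Hence $\op{\G_{ij:}}^2\le9(\mu r/N)\fro{\Z_{i::}}^2$. Summing over $i$ bounds the lateral slices of $\G$. Summing over $E_u$ gives $\fro{\calP_{E_u}\G}^2\le9\alpha_0\mu r\Delta^2=9\epsilon^2\Delta^2$. Together with the transposed argument, this shows
\begin{equation}\label{eq:G}
\lin\G\le3\Delta,\qquad\fro{\calP_E\G}\le6\epsilon\Delta .
\end{equation}

\emph{Step 2: refitting makes the residual close to $\G$ and spread out.} A median is one of its inputs, so $\hat\A=\hat\A\Q$ and $\hat\B=\bP\hat\B$. Refitting therefore preserves $(I-\bP)\X(I-\Q)=0$, and $\bH=\G+\bH\Q+\bP\bH(I-\Q)$ throughout. After one refit the residual is
\begin{equation}\label{eq:new}
\calH^+=\G-\bN^u-\bN^v(I-\Q)+\calN^z,\qquad \bN^u=\hat\A-\bH\Q,\quad\bN^v=\hat\B-\bP\bH,
\end{equation}
where $\calN^z$ is the new high-frequency residual.

Fix $i$. By Lemma \ref{lem:batch}, each batch gives $\bR^u\Q-\bH\Q=-(\calP_{E_u}\bH)\Q+\bS\Q+\W\Q$. The rows of $\Q_l$ indexed by $\{j:(i,j)\in E_u\}$ form a matrix of squared Frobenius norm at most $2\alpha_0\mu r=2\epsilon^2$. So the $i$-th horizontal slices of the first two terms have total norm at most $(\sqrt2\epsilon+2\eta)\fro{\calH_{i::}}$. For the third term take $\xi=\fro{(\W\Q)_{i::}}^2$. By \eqref{eq:varu}, \eqref{eq:inv}, \eqref{eq:n1} and $|\Lambda|\le R$, its conditional mean is at most
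\[
\sum_{l\in\Lambda}\sum_j\Big(\frac{\kappa N}{n_1}\op{\calH_{ij:}}^2+\frac{\rho\zeta^2}M\Big)[\Q_l]_{jj}\le2\eta^2\Big(\fro{\calH_{i::}}^2+\frac{\Delta^2}M\Big).
\]
Lemma \ref{lem:median}, and the same argument for columns, give
\begin{equation}\label{eq:N}
\fro{\bN^u_{i::}}\le C\epsilon\Big(\fro{\calH_{i::}}+\frac\Delta{\sqrt M}\Big),\qquad
\fro{\bN^v_{:j:}}\le C\epsilon\Big(\fro{\calH_{:j:}}+\frac\Delta{\sqrt N}\Big).
\end{equation}

The high frequencies are handled by a median argument of the kind used for sparse Fourier transforms \cite{IK}. Fix $(i,j)\in\Gamma$. Let $x$ be its true vector of high-frequency coefficients, with $k_{ij}\le k$ nonzero entries. For $l\notin\Lambda$ take $\xi=|[\W_l]_{ij}|^2$, and let $\beta_l^2$ be the average of $|[\bS_l]_{ij}|^2$ over the $m$ batches. Fewer than $m/4$ batches have $|[\bS_l]_{ij}|>2\beta_l$, so more than half are good and have $|[\bS_l]_{ij}|\le2\beta_l$. By \eqref{eq:varz} and Lemma \ref{lem:median}, the updated coefficient is within $g_l+\lambda$ of $x_l$ before thresholding, where
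\[
g_l=6\beta_l+10\sqrt{\kappa_0/n_1}\,\op{\calH_{ij:}} .
\]
The soft-thresholded vector $y$ thus satisfies $|y_l-x_l|\le g_l+2\lambda1\{x_l\ne0\}$. Let $\hat x$ keep the $k$ largest entries of $y$, and let $I_0$ be the union of the supports of $x$ and $\hat x$. Since $|I_0|\le2k$, \eqref{eq:bias} and \eqref{eq:n1} give $\op{g_{I_0}}\le C\eta\op{\calH_{ij:}}$. Since $\hat x$ is a best $k$-sparse approximation of $y_{I_0}$,
\[
\op{\calN^z_{ij:}}=\op{\hat x-x}\le2\op{y_{I_0}-x}\le C\epsilon\op{\calH_{ij:}}+4\lambda\sqrt{k_{ij}} .
\]
Now $\calN^z$ vanishes outside $\Gamma$, and $\lambda\sqrt{\bar s}\le10\eta\Delta$. So $\calN^z$ satisfies both of the bounds in \eqref{eq:N}.

Suppose $\fro\calH\le2\Delta$, as is true before the first refit. Summing the squares of these bounds shows that $\bN^u$, $\bN^v$ and $\calN^z$ have Frobenius norm at most $C\epsilon\Delta$. By \eqref{eq:inv}, the lateral slices of $\bN^u=\bN^u\Q$ and of $\bN^v\Q$ then have norm at most $C\epsilon\Delta\sqrt{\mu r/N}$. Likewise the horizontal slices of $\bN^v(I-\Q)=\bP\bN^v(I-\Q)$ have norm at most $C\epsilon\Delta\sqrt{\mu r/M}$. Inserting these bounds, \eqref{eq:G} and \eqref{eq:N} in \eqref{eq:new}, we get
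\[
\fro{\calH^+-\G}\le C\epsilon\Delta,\qquad\lin{\calH^+}\le3\Delta+C\epsilon(\lin\calH+\Delta).
\]
For small $\epsilon$ this implies $\fro{\calH^+}\le2\Delta$ and $\lin{\calH^+}\le4\Delta+\lin\calH/2$. At the start of the epoch $\lin\calH\le\sqrt D\Delta\le2^\ell\Delta$. After $\ell$ refits we therefore have
\begin{equation}\label{eq:after}
\fro{\calH-\G}\le C\epsilon\Delta,\qquad\fro\calH\le2\Delta,\qquad\lin\calH\le9\Delta .
\end{equation}

\emph{Step 3: halving finds $\G$.} By Lemma \ref{lem:batch}, every row or column estimate has the form $\G'+\bS+\W$, with the same $\G'=\calP_{E^c}\bH$ and with $\fro\bS\le4\eta\Delta$. By \eqref{eq:G} and \eqref{eq:after}, $\fro{\G'-\G}\le C\epsilon\Delta$. The bound \eqref{eq:varu} survives the deletion of the tubes in $E$, because for each $i$ we may set the corresponding $x_j$ to zero. Summing it over $i$ shows that a row estimate has conditional second moment $\EE\,\W^*\W\preceq\tau^2I$, where
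\[
\tau^2=\frac{\kappa\mu r}{n_1}\lin\calH^2+\rho\zeta^2\le\frac{82\eta^2\Delta^2}R .
\]
Similarly $\EE\,\W\W^*\preceq\tau^2I$ for a column estimate. The matrices have dimensions at most $|\Lambda|D\le d_0$. Apply Lemma \ref{lem:halve}, attach its variable $\xi$ to the run, and recall that $\ell\eta^2=\epsilon^2$. Every good run returns a matrix within $C\epsilon\Delta$ of $\G$, and by Lemma \ref{lem:median} so does the median. After adding it to $\X$, the total error is at most $C\epsilon\Delta$, by \eqref{eq:after}.

\emph{Step 4: restoring incoherence costs a constant factor.} Let $\delta_l=\fro{\X_l-\T_l}$. The projector $\Q^0_l$ is feasible in \eqref{eq:sdp} and has objective value at most $\delta_l^2$. The solution $\Pi$ satisfies $\Q_l\preceq2\Pi$ and $I-\Q_l\preceq2(I-\Pi)$. The first inequality gives the bounds on $\Q_l$ in \eqref{eq:inv}, and the second gives $\fro{\X_l(I-\Q_l)}^2\le2\delta_l^2$. The same holds for $\bP_l$. Hence $\fro{\X_l-\bP_l\X_l\Q_l}\le2\delta_l$, and the error at most triples. Solving \eqref{eq:sdp} only to the stated accuracy adds at most $\epsilon^24^{-J}\fro\X^2\le4\epsilon^2\Delta^2$ to the sum of the objective values, since we may take $\Delta\ge2^{-J}\fro{\calT_0}$. In either case the epoch ends with error at most $C\epsilon\Delta$. This is at most $\Delta/2$ once $\epsilon$ is fixed small enough, which proves Theorem \ref{thm:general}.

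\emph{Deduction of Theorem \ref{thm:main}.} Insert \eqref{eq:generic}, $\bar s\le kMN$ and $\fro{\calT_0}^2\le\gamma^2MNT$, and enlarge the constants. For the last assertion, each draw is accepted with conditional probability at least $1-(8LBn_1+L)/T\ge0.9$. By Lemma \ref{lem:median}, at least $3Bn_1/4$ reserved draws are accepted, except with probability $D^{-20}$. Under the additional assumption on $T$ this number exceeds $n_0$. These draws precede all batches, so the argument above applies to the weights learned from them. The total failure probability is at most $D^{-11}+4D^{-16}+D^{-15}+2D^{-20}\le D^{-10}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
In case (a), let $S$ attain the minimum defining $q_+$. By symmetry we may assume $S=\{i\}\times S'$ with $|S'|\ge N/(\mu r)$. In case (b), let $S=\{(i,j)\}\subset\Gamma$ attain $q_0$. Put $g=L\lfloor1/(2\mathsf h(S))\rfloor\ge L/(4\mathsf h(S))$, with $g=\infty$ if $\mathsf h(S)=0$. By stationarity and the union bound, with probability at least $1/2$ no location of $S$ is observed in the first $g$ frames.

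Put $A=\log(4D\gamma/\sigma)\ge1$, and let $K'=K$ in case (a) and $K'=k$ in case (b). The hypothesis gives $T\le gK'/(5A)$. If $g\ge T$, take $d=0$, $t_0=0$ and $f\equiv1$. Otherwise $K'\ge6$, and we take $d=K-1$ in case (a) and $d=\lfloor(k-2)/4\rfloor$ in case (b). Then $d\ge K'/9$, so $\pi dg/T\ge A$. With $t_0=\lfloor g/2\rfloor$ and $\phi=\pi g/(2T)$, define the Dolph--Chebyshev window
\[
f(t)=\frac{\mathsf C_{2d}\big(\cos(\pi(t-t_0)/T)/\cos\phi\big)}{\mathsf C_{2d}(1/\cos\phi)},
\]
where $\mathsf C_{2d}$ is the Chebyshev polynomial of degree $2d$. This is a real trigonometric polynomial with frequencies in $[-d,d]$, and $|f|\le1=f(t_0)$. Every $t\in\{g,\dots,T-1\}$ is at cyclic distance at least $g/2$ from $t_0$, so the numerator has modulus at most one there. Since $1/\cos\phi\ge\cosh\phi$, for these $t$ we get
\[
|f(t)|\le1/\cosh(2d\phi)\le2e^{-A}.
\]

In case (a), put $\calT^\pm=\gamma\,a^\pm\otimes1_{S'}\otimes f$, where $a^\pm\in\RR^M$ has $i$-th entry $\pm1$ and all other entries $1$. In case (b), let $\calT^\pm$ vanish except on the tube $(i,j)$, where it equals $\pm\gamma f(t)\cos(2\pi(K+d)(t-t_0)/T)$. This tube has at most $4d+2\le k$ frequencies, all outside $\Lambda$. In both cases $\calT^\pm\in\TT$, their entries are bounded by $\gamma$, they differ only on the tubes in $S$, and some entry differs by $2\gamma$.

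When $S$ is missed in the first $g$ frames, the observed parts of $\calT^+$ and $\calT^-$ are at Euclidean distance at most $4D\gamma e^{-A}=\sigma$. Given such a mask, the two Gaussian laws are within $1/2$ in total variation, so every test has average error at least $1/4$. An estimate with entrywise error less than $\gamma$ identifies the sign. It therefore fails with probability at least $1/8$ for one of the two tensors.
\end{proof}

\subsection{Proof of Corollaries \ref{cor:iff} and \ref{cor:rate}}
\begin{proof}
For the first claim of Corollary \ref{cor:iff}, apply Theorem \ref{thm:main} with $J=2\ell$ and simulated training masks, and use $R\le2Kr$. Both error terms are at most $\sigma^2$ when $C$ is large. For the second claim, one of $LK/q_+$ and $Lk/q_0$ exceeds $100T\log D$. The corresponding probability is at most $1/2$, because $2L(K+k)\le T$. Since $\log(4D^3)\le5\log D$, Theorem \ref{thm:lower} applies. It rules out stable completion, because $2\sigma^2MNT<\gamma^2$.

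In Corollary \ref{cor:rate}, take $u=v=\omega/(pL)$ and let $z$ be its restriction to $\Gamma$. These form a weight system with $E_u=E_v=\emptyset$, the given $\kappa$, $\kappa_0=1/p$, $\rho=(M\vee N)/(pL)$ and $\rho_0=1/(pL)$. Theorem \ref{thm:general} gives the upper bound.

The lower bound is Assouad's argument. Assume $M\ge N$. Let the columns of $U_l=U_{-l}$ and $V_l=V_{-l}$ be the normalized indicators of $r_l$ disjoint sets of sizes $\lfloor M/r\rfloor$ and $\lfloor N/r\rfloor$, respectively. The real tensors with slices $\Xi_lV_l^\top$ for $l\in\Lambda$, and no other frequencies, form a space of dimension $MR$. Let $(\calB_a)$ be an orthonormal basis of it, and let $\calT_*$ have slices $U_lV_l^\top$. Put $\delta=\sigma/(2\sqrt p)$. Since $\mu\ge3$, all tensors $c\calT_*+\delta\sum_a\pm\calB_a$ lie in $\TT$ when $c$ is large. Changing one sign gives Kullback--Leibler divergence $2\delta^2p/\sigma^2=1/2$. By Pinsker's inequality, under uniform signs each sign is misestimated with probability at least $1/4$. So with probability at least $1/7$, at least an eighth of them are wrong, and the squared error is then at least $\delta^2MR/8$.
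\end{proof}

\section{Technical Lemmas}

\begin{lemma}[Subspace halving]\label{lem:halve}
Let $\G$ and $\G'$ be fixed matrices with dimensions at most $d_0$, where $\G$ has rank at most $R$. Run \eqref{eq:halve} with inputs of the form $\G'+\bS+\W$. Suppose that, conditionally on the earlier inputs, $\EE\,\W^*\W\preceq\tau^2I$ for each row estimate and $\EE\,\W\W^*\preceq\tau^2I$ for each column estimate. Let $\beta$ be the largest of the norms $\fro\bS$. Then the output $\hat\G$ satisfies
\[
\fro{\hat\G-\G}^2\le C\big(\fro{\G'-\G}^2+\ell\beta^2+\xi\big)
\]
for a nonnegative random variable $\xi$ with $\EE\xi\le8\ell R\tau^2$.
\end{lemma}
\begin{proof}
Put $\F=\G'-\G$. The ranges of $\U_a$ and of $\V_a$ decrease with $a$. Hence the maps
\[
\X\mapsto(\U_{a-1}-\U_a)\X\V_{a-1},\qquad\X\mapsto\U_a\X(\V_{a-1}-\V_a)\quad(1\le a\le\ell),\qquad\X\mapsto\U_\ell\X\V_\ell
\]
are mutually orthogonal projections for the Frobenius inner product, and they sum to the identity. We bound the image of $\G-\hat\G$ under each of them. Only the last acts nontrivially on $\hat\G$.

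Consider the row estimate at step $a$. Put $\Z=\U_{a-1}\A^{(a)}\V_{a-1}$ and $\Pi=\U_{a-1}-\U_a$. The matrix $\Z$ differs from one of rank at most $R$ by $\U_{a-1}(\F+\bS+\W)\V_{a-1}$. By Weyl's inequality and $d_a\ge2R$,
\[
\op{\Pi\Z}^2=\sigma_{d_a+1}(\Z)^2\le\frac2{d_a}\fro{(\F+\bS+\W)\V_{a-1}}^2,
\]
where $\sigma_i(\Z)$ is the $i$-th largest singular value. Let $\Theta$ project onto the right singular space of $\U_{a-1}\G\V_{a-1}$. It has rank at most $R$, satisfies $\V_{a-1}\Theta=\Theta$, and is determined by the earlier inputs. We have
\[
\Pi\G\V_{a-1}=\Pi\G\V_{a-1}\Theta=\Pi\Z\Theta-\Pi\F\V_{a-1}\Theta-\Pi(\bS+\W)\Theta .
\]
Since $\fro{\Pi\Z\Theta}^2\le R\op{\Pi\Z}^2$, it follows that
\[
\fro{\Pi\G\V_{a-1}}^2\le C\Big(\fro{\Pi\F\V_{a-1}}^2+\frac R{d_a}\fro\F^2+\beta^2+\frac R{d_a}\fro{\W\V_{a-1}}^2+\fro{\W\Theta}^2\Big).
\]
The rank of $\V_{a-1}$ is at most $2d_a$, so the last two terms have total expectation at most $3R\tau^2$. The adjoint argument gives the corresponding bound for $\U_a\G(\V_{a-1}-\V_a)$. For the last projection,
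\[
\fro{\hat\G-\U_\ell\G\V_\ell}^2\le3\big(\fro{\U_\ell\F\V_\ell}^2+\beta^2+\fro{\W\V_\ell}^2\big),\qquad\EE\fro{\W\V_\ell}^2\le2R\tau^2 .
\]
Add the $2\ell+1$ bounds, and let $\xi$ be the sum of the terms involving $\W$. The squared projections of $\F$ sum to $\fro\F^2$, and $\sum_aR/d_a\le1$. This proves the claim.
\end{proof}

\begin{lemma}[Weights from coverage]\label{lem:weights}
Let $0<q\le q(\alpha_0)$ and $q_0>0$. Put $\theta=\eta/5$ and $b_0=\lceil20\theta^{-2}\log D\rceil$. From $n_0=\lceil2b_0\max\{(M\vee N)/q,1/q_0\}\rceil$ training masks one can construct, in time polynomial in $n_0$, $M$, $N$ and $L$, arrays that form a weight system with parameters \eqref{eq:generic} with probability at least $1-D^{-15}$.
\end{lemma}
\begin{proof}
The construction is a greedy version of a fractional Hall matching. Fix a row $i$ and process $n'=\lceil2b_0N/q\rceil$ training masks in order. Call a column \emph{open} until it has been selected $b_0$ times. Let $\pi_a$ be the rule that maps a window mask to its first observed entry $(j,h)$ in row $i$ whose column is open at the start of step $a$, if there is one. At step $a$, apply $\pi_a$ to the $a$-th training mask and select the resulting column. Put $(i,j)$ in $E_u$ if $j$ is still open at the end. For the other columns, and for any window mask $\omega$, define
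\[
u_{ijh}(\omega)=\frac1{(1+3\theta)b_0}\sum_{a=1}^{n'}1\{\pi_a(\omega)=(j,h)\}.
\]

Let $x_j\le b_0$ be the number of times $j$ is selected. Let $y_j$ be the sum over $a$ of the conditional probabilities of selecting $j$ at step $a$. The usual exponential supermartingale gives $\EE\exp(sx_j-(e^s-1)y_j)\le1$ for every real $s$. Take $s=\pm\theta$. Except with probability $2e^{-\theta^2b_0}\le2D^{-20}$,
\[
\theta x_j\le(e^\theta-1)y_j+\theta^2b_0,\qquad(1-e^{-\theta})y_j\le\theta x_j+\theta^2b_0 .
\]
Use $e^\theta-1\le\theta/(1-\theta)$ and $1-e^{-\theta}\ge\theta/(1+\theta)$. We obtain $y_j\le(1+3\theta)b_0$ for every $j$, and $y_j\ge(1-2\theta)b_0$ whenever $x_j=b_0$. For $(i,j)\notin E_u$, the mean of $\sum_hu_{ijh}$ on a fresh mask is $y_j/((1+3\theta)b_0)$, which therefore lies in $[1-\eta,1]$.

Suppose at least $\alpha_0N$ columns are open at the end. They were then open throughout, so every step made a selection with conditional probability at least $q$. This gives $\sum_jy_j\ge qn'\ge2b_0N$, contrary to the upper bound on the $y_j$. So the first condition of Definition \ref{def:w} holds. The other two follow from $\sum_{j,h}u_{ijh}\le n'/b_0\le3N/q$.

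Construct $v$ in the same way from the columns. Construct $z$ by treating each tube of $\Gamma$ as a row of length one, with $q_0$ in place of $q$. By the last argument, such a tube does not remain open. The total failure probability is at most $6MND^{-20}\le D^{-15}$.
\end{proof}

\begin{lemma}[One batch]\label{lem:batch}
Assume that the masks of the accepted windows are i.i.d., that $n_1\ge1$, and that $T\ge C\epsilon^{-2}L(K+k)\log^5D$ for a large constant $C$. Let the weight system and $\calX$ be determined before a given batch, and put $\calH=\calT_0-\calX$. Then $\calR^w=\calP_{E_w^c}\calH+\calS+\calW$, where the following hold.

On one event of probability at least $1-D^{-20}$, common to all batches, every tube and every set $I_0$ of at most $2K+2k$ frequencies satisfy
\begin{equation}\label{eq:bias}
\Big(\sum_{l\in I_0}|[\bS_l]_{ij}|^2\Big)^{1/2}\le2\eta\op{\calH_{ij:}} .
\end{equation}
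Conditionally on everything before the batch, for all $i,j,l$ and all fixed $x\in\CC^N$ and $y\in\CC^M$,
\begin{align}
\EE|(\W_lx)_i|^2&\le\sum_j\Big(\frac{\kappa N}{n_1}\op{\calH_{ij:}}^2+\frac{\rho\zeta^2}M\Big)|x_j|^2&&\text{if }w=u,\label{eq:varu}\\
\EE|(y^*\W_l)_j|^2&\le\sum_i\Big(\frac{\kappa M}{n_1}\op{\calH_{ij:}}^2+\frac{\rho\zeta^2}N\Big)|y_i|^2&&\text{if }w=v,\notag\\
\EE|[\W_l]_{ij}|^2&\le\frac{\kappa_0}{n_1}\op{\calH_{ij:}}^2+\rho_0\zeta^2&&\text{if }w=z.\label{eq:varz}
\end{align}
\end{lemma}
\begin{proof}
Write \eqref{eq:R} as $n_1^{-1}\sum_a\calR^{(a)}$, with $\calR^{(a)}=0$ for a rejected draw. Let $\EE_a$ denote expectation given the training masks, the draws before $a$ and the data in their accepted windows. Define $\calW=n_1^{-1}\sum_a(\calR^{(a)}-\EE_a\calR^{(a)})$. Under $\EE_a$ the time $t_a$ is uniform, and an accepted window has a fresh mask and fresh noise. Hence
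\[
\EE_a\calR^{(a)}_{ijt}=\calH_{ijt}\sum_h\EE w_{ijh}\cdot1\{\text{the start $t-h$ mod $T$ would be accepted}\}.
\]
Let $F$ be the set of times at cyclic distance less than $3L$ from one of the $2Bn_1$ draws, or less than $L$ from $0$. For $t\notin F$ all these indicators equal one. Therefore $\calS_{ijt}=-(\delta_{ij}+\psi_{ijt})\calH_{ijt}$, with $0\le\delta_{ij}\le\eta$ and $0\le\psi_{ijt}\le1_F(t)$.

Put $k'=2K+2k$. We use the following form of the restricted isometry theorem for Fourier sampling \cite{RV}, \cite[Theorem 12.32]{FR}. If $t_1,\dots,t_{n'}$ are independent uniform times and $Ck'\log^4D\le n'\le T$, then with probability at least $1-D^{-20}$, every $f\in\CC^T$ with at most $k'$ nonzero Fourier coefficients satisfies $\sum_a|f(t_a)|^2\le(2n'/T)\op f^2$. Our assumption allows $n'=2Bn_1$. Apply the bound to the cyclic translates of $f$, and use also $|f(t)|^2\le(k'/T)\op f^2$. This gives
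\[
\op{1_Ff}^2\le\Big(\frac{24LBn_1}T+\frac{2Lk'}T\Big)\op f^2\le\eta^2\op f^2 .
\]
So $|\langle\calS_{ij:},f\rangle|\le2\eta\op{\calH_{ij:}}$ for every unit vector $f$ with spectrum in $I_0$, which is \eqref{eq:bias}.

For $w=u$ and an accepted draw,
\[
(\bR^{(a)}_lx)_i=\sqrt T\sum_{j,h}u^{(a)}_{ijh}\,e^{-2\pi\mathrm{i}l(t_a+h)/T}(\calH+\calE)_{i,j,t_a+h}\,x_j .
\]
The noise is centered and independent of the weights, so cross terms vanish, and it contributes at most $T\sigma^2(\rho/M)\op x^2$ to the second moment. By the Cauchy--Schwarz inequality and Definition \ref{def:w}, the contribution of $\calH$ is at most
\[
\sum_{t}\EE\Big[\Big(\sum_{j',h'}u_{ij'h'}\Big)\sum_{j,h}u_{ijh}|\calH_{i,j,t+h}|^2|x_j|^2\Big]\le\kappa N\sum_j\op{\calH_{ij:}}^2|x_j|^2 .
\]
Centering does not increase second moments, and martingale differences are orthogonal. This proves \eqref{eq:varu}. The other two bounds follow in the same way.
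\end{proof}

The last lemma is the standard median device, which goes back to Nemirovski and Yudin; see \cite{HS}.

\begin{lemma}\label{lem:median}
If more than half of a list of points are within $\delta$ of $x$, then every median is within $3\delta$ of $x$. If each of $m'\ge500\ell$ successive events has conditional probability at least $0.9$ given the past, then at least $3m'/4$ of them occur with probability at least $1-D^{-20}$.
\end{lemma}
\begin{proof}
A ball of radius $2\delta$ around any listed point within $\delta$ of $x$ contains more than half of the points. So does the ball of radius $2\delta$ around a median, which must therefore contain a point within $\delta$ of $x$. For the second claim, the Azuma--Hoeffding inequality bounds the failure probability by $\exp(-2\cdot0.15^2m')\le D^{-20}$.
\end{proof}

\end{document}
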